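# Information content of output states in training Parameterized Quantum Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dolzhkov, Ghandchi and Theis proved that training a parameterized quantum circuit (PQC) with $n$ parameters can take exponentially many runs, if a run reveals only one $\pm1$ outcome. Their hard circuits become easy once the qubits are read out individually.

We let every run hand over its entire pure output state. The exponential lower bound survives, and we determine its base. If the states are measured at most $k$ at a time, in any adaptively chosen way, accuracy $\alpha$ requires $\Omega(3^n/(k\alpha^2))$ runs. The base 3 is optimal for every subexponential $k$. With unlimited quantum memory the answer is $2^n/\alpha^2$, up to a factor polynomial in $n$ and $\log(1/\alpha)$. The upper bound holds for unitary circuits of any width and depth.

## 1 Introduction

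A PQC is trained by running it at one parameter setting after another, in search of a setting with a large expectation value. How many runs this takes depends on what the trainer may learn from each of them.

We consider unitary PQCs, with output state and expectation value function
$$\psi(x)=U_n e^{-\pi i x_nH_n}U_{n-1}\cdots U_1e^{-\pi i x_1H_1}U_0|0\rangle,\qquad f(x)=\langle\psi(x),M\psi(x)\rangle .\tag{1}$$
The $U_j$ are arbitrary unitaries, and the $H_j$ and $M$ are Hermitian with eigenvalues $\pm1$. The trainer knows $n$, the number of qubits and $M$. It also knows that the parameters are numbered in the order in which they act. It *$\alpha$-succeeds* if it outputs an $x^*$ with $f(x^*)\ge\max f-\alpha$.

A *sample query* measures $M$ on one copy of $\psi(x)$. The main theorem of Dolzhkov, Ghandchi and Theis [1] gives a constant $c>1$, an $\alpha$ close to 1, and a family of $3^n$ circuits on which an $\alpha$-successful algorithm needs $c^n$ sample queries, with probability $1-c^{-n}$.

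That theorem relies on discarding most of the measurement record. The hard circuits produce product states, and each qubit carries one digit of the hidden optimum. If the outcomes of the individual qubits are kept, $O(\log n)$ runs identify the circuit. We therefore use a stronger query, in which nothing is discarded.

**Definition 1.** In a *state query*, the algorithm names a classical setting $x$ and receives one copy of $\psi(x)$. Between queries it may store states and apply arbitrary quantum operations and finite-outcome measurements.

The algorithm is *$k$-limited* if it works in rounds of the following kind. It names at most $k$ settings, measures the resulting states jointly in any way, and keeps only classical data for later rounds.

Sample queries are a special case of $k=1$. So is measuring all qubits in an adaptively chosen basis.

We first show what unlimited memory can do. Put $\Lambda:=\ln(2n/\alpha)$.

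> **Algorithm: Store and Interfere**
> 1. Estimate one geometric phase for each parameter.
> 2. Store output states at the corners of the cube $\{0,\frac12\}^n$ and at the midpoints of the edges of a spanning tree.
> 3. For each $x$ in a fine grid, define a measurement which interferes the stored states and estimates $f$ at a reflection of $x$. Search through these measurements for a nearly largest value.
> 4. Sample all $2^n$ reflections of the point found, and output the best.

**Theorem 2.** For all $n\ge1$ and $\alpha\in(0,1)$, Store and Interfere $\alpha$-succeeds with probability at least $0.9$ on every circuit (1). It uses $O(n^3\Lambda^4\,2^n/\alpha^2)$ state queries.

The next theorem is our strengthening of the lower bound in [1].

**Theorem 3.** There is an absolute constant $C$ with the following property. For all $n\ge1$ and $\alpha\in(0,1)$ there are two finite families of circuits (1), in which $M$ is Pauli $Z$ on the first qubit. Let the circuit be drawn uniformly from the family, which the algorithm may know.

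**(a)** The first family consists of $2^n$ simple circuits on $n+2$ qubits. Every algorithm $\alpha$-succeeds within $m$ state queries with probability at most
$$C\,\frac{(1-\alpha)^{-1}+\alpha^2m}{2^n}.$$

**(b)** The second family uses $O(n+\log(1/\alpha))$ qubits. For every $k$, every $k$-limited algorithm $\alpha$-succeeds within $m$ state queries with probability at most
$$C\,\frac{(1-\alpha)^{-2}+k\alpha^2m}{3^n}.$$

Take $\alpha=1-2(2/3)^{n/2}$, as in [1], and $n$ large. Then (a) gives the conclusion of [1] for arbitrary state-query algorithms, with any $c<\sqrt2$. Part (b) gives it for 1-limited algorithms, with any $c<\sqrt3$.

For fixed $\alpha<1$ and success probability $0.9$, the worst-case number of runs is as follows. The upper bound in the first row is standard; see the notes in Section 3.

| Processing of the output states | Runs |
|---|---|
| $k$-limited, for any $k=2^{o(n)}$ | $3^{n+o(n)}$ |
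| Unlimited quantum memory | $2^{n+o(n)}$ |

So quantum memory gives an exponential advantage in training, but only through joint measurements of exponentially many states.

*Earlier work.* Lower bounds for training have been derived from barren plateaus and concentration of measurement outcomes [2, 3], and in statistical query models [4, 5]. Harrow and Napp [6] compare sample queries with gradient measurements near an optimum. We know of no earlier determination of the base for state queries.

Part (a) is an unstructured search bound in the tradition of [7]. Using Haar-random unitaries to defeat algorithms without quantum memory is an idea from [8, 9].

The closest predecessor of Theorem 2 is the emulator of Marvian and Lloyd [10]. It imitates an unknown unitary from pairs of sample states, at a cost polynomial in the dimension of their span. Here the cost has to be nearly linear in the dimension $2^n$, and the inner products of the states are unknown. Superposing unknown states in general requires information about their overlaps [11], and we obtain that information from the order of the gates.

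We also borrow the description of identical particles as a laser beam of unknown phase [12], the cycle test [13], and threshold search [14].

*Plan of the paper.* Section 2 proves Theorem 2, and Section 3 proves Theorem 3. Open questions follow in Section 4. One technical argument is left to the appendix.

## 2 Stored states are powerful

*Notation.* Inner products are conjugate-linear in the first argument. For $\sigma\in\{\pm1\}^n$, we call the coordinatewise product $\sigma x$ a *reflection* of $x$. Set
$$\eta:=\alpha/6,\qquad \epsilon:=\eta/(100n).$$

We use two properties of (1). First, $e^{-\pi itH}=\cos(\pi t)I+\sin(\pi t)e^{-\pi iH/2}$, so
$$\psi(x)=\sum_{s\in\{0,1\}^n}c_s(x)\,\psi(s/2),\qquad c_s(x):=\prod_j\cos(\pi x_j)^{1-s_j}\sin(\pi x_j)^{s_j}.\tag{2}$$
Here $\sum_sc_s(x)^2=1$.

Second, in $\langle\psi(x),\psi(x+e_j/4)\rangle$ all gates after the $j$th cancel. Hence there are numbers $\omega_j$ such that
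$$\langle\psi(x),\psi(x+e_j/4)\rangle=\omega_j\qquad\text{whenever }x_1=\dots=x_{j-1}=0.\tag{3}$$
Explicitly, $\omega_j=(1-ih_j)/\sqrt2$, where $h_j\in[-1,1]$ is the expectation of $H_j$ in the state entering gate $j$. In particular, $1/2\le|\omega_j|^2\le1$.

We want to form the sum (2) physically. The difficulty is that a copy of $\psi(s/2)$ carries no global phase. We will use (3) to supply the missing phases.

**Lemma 4.** With $O(n\epsilon^{-2}\ln(2n))$ state queries one can compute complex numbers $w_1,\dots,w_n$ for which the following holds with probability $0.99$. There is a $\sigma\in\{\pm1\}^n$ such that
$$|w_j|\ge1/3\quad\text{and}\quad|\omega_j^2/w_j-\sigma_j|\le\epsilon\qquad\text{for all }j.$$

*Proof.* Let $\phi_l:=\psi(le_j/4)$. Since $\phi_4=-\phi_0$, equation (3) gives
$$\langle\phi_0,\phi_1\rangle\langle\phi_1,\phi_2\rangle\langle\phi_2,\phi_3\rangle\langle\phi_3,\phi_0\rangle=-\omega_j^4 .$$
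The left side is the expectation of a cyclic shift on $\phi_0\otimes\dots\otimes\phi_3$. Hadamard tests of that shift, with Hoeffding's inequality, estimate all the $\omega_j^4$ to within $\epsilon/20$.

Let $w_j$ be either square root of the estimate. Since $|\omega_j^4|\ge1/4$, we have $|w_j|^2\ge1/5$ and $|\omega_j^4/w_j^2-1|\le\epsilon/4$. The claim follows. ∎

The signs $\sigma_j$ remain unknown. Step 4 of the algorithm deals with them.

### 2.1 Copies as "beams"

Let $\mathcal H$ be the output space of the circuit. For $v\in\mathcal H$, the *beam* with amplitude $v$ is the coherent state
$$|v\rangle\!\rangle:=e^{-\|v\|^2/2}\bigoplus_{j\ge0}\frac{v^{\otimes j}}{\sqrt{j!}}\ \in\ \bigoplus_{j\ge0}\mathrm{Sym}^j\mathcal H .$$
We need three standard facts.

**(B1)** Take a Poisson$(K)$ number of copies of a unit vector $\psi$. The resulting mixed state is the average, over a uniform phase $\vartheta$, of the beam with amplitude $\sqrt Ke^{i\vartheta}\psi$. Indeed, the average removes exactly the cross terms between different particle numbers.

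**(B2)** For every complex matrix $T$ with $\|T\|\le1$, there is a quantum channel which maps beams $(v_i)_i$ to beams $(\sum_iT_{li}v_i)_l$, whatever the $v_i$ are. To construct it, dilate $T$ to a $p\times p$ unitary and add vacuum beams. Regard the $p$ beams as one beam over $\mathbb C^p\otimes\mathcal H$. Apply the unitary to each particle, and discard the extra beams.

**(B3)** Measuring a projective measurement $(\Pi_b)$ on each particle of a beam $v$ gives independent Poisson counts with means $\langle v,\Pi_bv\rangle$.

These facts let us compare two beams $\sqrt K\beta$ and $\sqrt K\beta'$, where $\beta,\beta'$ are unit vectors. Write $z=\langle\beta,\beta'\rangle$. By (B2), we can form the four beams $\sqrt K(\beta+i^l\beta')/2$, for $l=0,\dots,3$. Their particle counts $N_l$ are independent Poisson variables with means $K(1+\operatorname{Re}(i^lz))/2$. So $\zeta:=K^{-1}\sum_li^lN_l$ satisfies
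$$\mathbb E\zeta=\bar z,\qquad \mathbb E|\zeta-\bar z|^2=2/K.\tag{4}$$

It matters that (4) has no bias. The coefficients in (2) can have $\ell_1$-norm $2^{n/2}$, so even small systematic errors could ruin the sum. Independent errors of mean zero are governed by the $\ell_2$-norm, which is 1.

### 2.2 From stored copies to an arbitrary setting

Fix $w$ and $\sigma$ satisfying the conclusion of Lemma 4.

**Lemma 5.** There is a finite-dimensional state $\varrho$, preparable with $O(n2^n/\eta^2)$ state queries, with the following property. For every $x$ there is a measurement, which the trainer can specify, whose result on $\varrho$ is within $\eta$ of $f(\sigma x)$ with probability at least $0.9$.

*Proof.* Let $K:=C_0n/\eta^2$, for a large absolute constant $C_0$.

*The tree.* For $s\in\{0,1\}^n\setminus\{0\}$, let $j(s)$ be the smallest index with $s_j=1$. The parent of $s$ is $s^-:=s-e_{j(s)}$. Join the settings $s^-/2$ and $s/2$ by two *links* through their midpoint.

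At all three settings, the coordinates before $j(s)$ vanish. By (3), each of the two links, directed away from the parent, has overlap $\omega_{j(s)}$.

*The state.* At each corner and midpoint $y$, take a Poisson number of copies of $\psi(y)$. Choose its mean so that (B2) can split them into beams of intensity $K$: one for each incident link, and one reserve beam if $y$ is a corner. The expected total number of copies is at most $5K2^n$.

By (B1), every beam at $y$ has amplitude $\sqrt Ke^{i\vartheta_y}\psi(y)$, with the same unknown phase $\vartheta_y$. We condition on all these phases, and write $\vartheta_s$ for the phase at $s/2$.

*The measurement.* Apply (4) on every link. For $s\neq0$, let $R_s$ be the product of the results on its two links, divided by $\bar w_{j(s)}$. For the analysis, put
$$r_s:=R_s\,e^{i(\vartheta_s-\vartheta_{s^-})},\qquad \mu_j:=\bar\omega_j^2/\bar w_j .$$
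The $r_s$ are independent, and the midpoint phases cancel in their means. Thus
$$\mathbb Er_s=\mu_{j(s)},\qquad \operatorname{Var}r_s\le9\Big(\frac4K+\frac4{K^2}\Big)\le\frac{45}K,\qquad \mathbb E|r_s|^2\le1+\frac1{20n}.\tag{5}$$

Let $Q_s$ be the product of the $R$'s along the path from $0$ to $s$, with $Q_0=1$. By (5),
$$\mathbb E\sum_s|c_s(x)Q_s|^2\le2.$$
So with probability at least $0.98$, the row vector $(c_s(x)Q_s/10)_s$ has norm at most 1. If it does not, the measurement returns 0. If it does, apply (B2) with this row to the reserve beams.

The phases telescope along the paths. The result is therefore one beam with amplitude $\sqrt Ke^{i\vartheta_0}\Psi/10$, where
$$\Psi:=\sum_sc_s(x)\Big(\prod_{j:\,s_j=1}r_{(0,\dots,0,s_j,\dots,s_n)}\Big)\psi(s/2).$$
Measure $M$ on its particles, obtaining counts $N_\pm$, and return $100(N_+-N_-)/K$.

*The error in $\Psi$.* For $u\in\{0,1\}^{n-j}$, define vectors $\Psi_j(u)$ by $\Psi_0(s)=\psi(s/2)$ and
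$$\Psi_j(u)=\cos(\pi x_j)\,\Psi_{j-1}(0u)+\sin(\pi x_j)\;r_{0^{j-1}1u}\,\Psi_{j-1}(1u).\tag{6}$$
Then $\Psi_n=\Psi$. The three random objects on the right of (6) depend on disjoint sets of the $r_s$, so they are independent.

By induction, $\mathbb E\Psi_j(u)$ is the vector (1) with the last $n-j$ parameters set to $u/2$, and with each gate $l\le j$ replaced by
$$\cos(\pi x_l)I-i\mu_l\sin(\pi x_l)H_l .$$
This operator is within $\epsilon$ of the unitary $e^{-\pi i\sigma_lx_lH_l}$. Hence
$$\|\mathbb E\Psi_j(u)\|^2\le(1+\epsilon)^{2n}\le2,\qquad \|\mathbb E\Psi-\psi(\sigma x)\|\le(1+\epsilon)^n-1\le\eta/50 .$$

Let $v_j:=\max_u\mathbb E\|\Psi_j(u)-\mathbb E\Psi_j(u)\|^2$, so that $v_0=0$. By independence, (5) and (6),
$$v_j\le\cos^2(\pi x_j)\,v_{j-1}+\sin^2(\pi x_j)\Big[\Big(1+\frac1{20n}\Big)v_{j-1}+\frac{90}K\Big].$$
It follows that $v_n\le180n/K$. For $C_0$ large, Chebyshev's inequality gives
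$$\|\Psi-\psi(\sigma x)\|\le\eta/8$$
with probability at least $0.99$. In that case $\langle\Psi,M\Psi\rangle$ is within $\eta/2$ of $f(\sigma x)$.

*The error in the count.* By (B3), the returned number has conditional mean $\langle\Psi,M\Psi\rangle$ and variance $100\|\Psi\|^2/K\le200/K$. It is within $\eta/2$ of its mean with probability at least $0.99$.

Finally, if the Poisson numbers add up to more than twice their total mean, make no queries and use the vacuum instead. This happens with probability at most $0.01$. It bounds the number of queries and makes $\varrho$ finite-dimensional. The failure probabilities sum to less than $0.1$. ∎

### 2.3 Conclusion of the proof of Theorem 2

The measurements for different $x$ need not commute. We use the following case of a theorem of Bădescu and O'Donnell [14].

> **Threshold search.** Let $0\preceq A_1,\dots,A_N\preceq I$ act on a finite-dimensional space, and let $0<\delta<1/2$. There is a measurement on $O\big((\ln^2N+\ln\frac1\delta)\ln\frac1\delta\big)$ copies of an unknown state $\varrho$ with the following guarantee. Except with probability $\delta$, it either returns an $i$ with $\operatorname{tr}\varrho A_i>1/2$, or correctly reports that $\operatorname{tr}\varrho A_i\le3/4$ for all $i$.

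*Proof of Theorem 2.* Apply Lemma 4, and put $g(x):=f(\sigma x)$. Then $\max g=\max f$. The function $g$ is 1-periodic and $2\pi$-Lipschitz in each coordinate. So there is a grid $\Gamma$, independent of the circuit, with
$$\ln|\Gamma|=O(n\Lambda),\qquad \max_\Gamma g\ge\max f-\eta.$$

For $x\in\Gamma$ and a level $t$, let $A_{x,t}$ be the operator of the event that the measurement of Lemma 5 returns at least $t$. Run threshold search on $(A_{x,t})_{x\in\Gamma}$. By Lemma 5, a correct answer either gives an $x$ with $g(x)\ge t-\eta$, or certifies that $\max_\Gamma g\le t+\eta$.

Bisect the range $[-1,1]$ of $t$ down to length $\eta$, using fresh copies of $\varrho$ each time. This yields an $\hat x$ with
$$g(\hat x)\ge\max_\Gamma g-3\eta\ge\max f-4\eta.$$
There are $O(\Lambda)$ searches. With total failure probability $0.01$, they use $O(n^2\Lambda^4)$ copies of $\varrho$, that is, $O(n^3\Lambda^42^n/\alpha^2)$ state queries.

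Last, use $O(n/\eta^2)$ sample queries at each reflection of $\hat x$. With probability $0.99$, all $2^n$ empirical means are accurate to within $\eta$. One of the reflections is $\sigma\hat x$. The empirically best one therefore has value at least $\max f-6\eta=\max f-\alpha$. ∎

## 3 Individual runs are poor

*Notation.* From here on,
$$\gamma:=\min\{1,2\alpha\},\qquad \phi(x):=\bigotimes_{j=1}^ne^{-\pi ix_jY}|0\rangle .$$
Note that $1-\alpha/\gamma\ge(1-\alpha)/2$. In the lower bounds we may fix the algorithm's internal random choices, and stop it before it exceeds $m$ queries.

### 3.1 The "two worlds" game

An algorithm with unlimited quantum memory makes a bounded number of classical requests $q$. In world $i\in\{0,1\}$, each request is answered by a fresh state $\tau_i(q)$.

Suppose that $\tau_0(q)$ and $\tau_1(q)$ have purifications with inner product $e^{-\ell(q)}$, where $\ell(q)\ge0$. Let $L$ be the sum of $\ell(q)$ over the requests made.

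**Lemma 6.** For every event $S$ determined by the algorithm's output,
$$\mathbb P_1(S)\le28\,\big(\mathbb P_0(S)+\mathbb E_0L\big).$$

Although the requests are adaptive, the right side refers only to world 0.

*Proof.* Modify the algorithm so that it aborts just before a request that would take the running sum above 1. Let $L'\le1$ be the sum in the modified run, and let $S'$ be the event "$S$ or abort". Then
$$\mathbb P_1(S)\le\mathbb P_1(S'),\qquad \mathbb P_0(S')\le\mathbb P_0(S)+\mathbb E_0L,\qquad \mathbb E_0L'\le\mathbb E_0L.$$

Purify all operations, and keep the purifying registers of the answers untouched. Each history $h$ of measurement outcomes then has an unnormalized vector $\Phi_h^i$ in world $i$. Its squared norm is the probability of $h$.

A measurement preserves the inner product of the two vectors, once we sum over its outcomes. A request $q$ multiplies the inner product by $e^{-\ell(q)}$. By induction,
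$$\sum_he^{L'(h)}\langle\Phi_h^0,\Phi_h^1\rangle=1 .$$
Consequently
$$\sum_h\|\Phi_h^1-e^{L'(h)}\Phi_h^0\|^2=\mathbb E_0e^{2L'}-1\le(e^2-1)\,\mathbb E_0L' .$$
Using $\|u+v\|^2\le2\|u\|^2+2\|v\|^2$ on the histories in $S'$, we get
$$\mathbb P_1(S')\le2e^2\,\mathbb P_0(S')+2(e^2-1)\,\mathbb E_0L' .$$
Since $4e^2-2<28$, the lemma follows. ∎

### 3.2 A simple family of PQCs

For a Hermitian operator $B$ on $n$ qubits with $\|B\|\le1$, define the isometry
$$V_B\phi:=\sum_{b\in\{0,1\}}|b\rangle\otimes\sqrt{\tfrac12\big(I+(-1)^bB\big)}\,\phi\otimes|b\rangle .$$
Then $V_B\phi(x)$ is the output of a circuit (1). Measuring $Z$ on its first qubit gives $f(x)=\langle\phi(x),B\phi(x)\rangle$.

**Lemma 7.** For a unit vector $\phi$, we have $\langle V_0\phi,V_B\phi\rangle=e^{-\ell}$ with $0\le\ell\le\|B\phi\|^2$.

*Proof.* The inner product equals $\langle\phi,\frac12(\sqrt{I+B}+\sqrt{I-B})\phi\rangle$. For $|u|\le1$,
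$$1-u^2/2\le\tfrac12\big(\sqrt{1+u}+\sqrt{1-u}\big)\le1.$$
So the inner product lies between $1-\|B\phi\|^2/2$ and 1. Now use $-\ln(1-v)\le2v$ for $0\le v\le1/2$. ∎

*Proof of Theorem 3(a).* For $a\in\{0,1\}^n$, take $B_a:=\gamma|a\rangle\langle a|$. After the $n$ parameterized rotations, the circuit consists of a Hadamard gate, one rotation controlled on the string $a$, and a CNOT.

Let world 0 use $B=0$, and let world 1 use $B_a$. The probabilities in world 0 do not depend on $a$. For each $x$,
$$\sum_a\|B_a\phi(x)\|^2=\gamma^2.$$
By Lemma 7, the average of $\mathbb E_0L$ over $a$ is at most $4\alpha^2m/2^n$.

The function $\gamma|\langle a,\phi(x)\rangle|^2$ has maximum $\gamma$. An output $x^*$ therefore succeeds only if $|\langle a,\phi(x^*)\rangle|^2\ge(1-\alpha)/2$. This holds for at most $2/(1-\alpha)$ strings $a$.

Apply Lemma 6 to the event of success for $a$, and average over $a$. ∎

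### 3.3 A scrambled family of PQCs

For $a\in\{0,\frac13,\frac23\}^n$, let
$$O_a:=\bigotimes_{j=1}^n\tfrac13\big(I+2\cos(2\pi a_j)Z+2\sin(2\pi a_j)X\big).$$
This operator has norm 1. The expectation value function for $B=\gamma O_a$ is $\gamma D(x-a)$, where
$$D(z):=\prod_j\frac{1+2\cos2\pi z_j}3,\qquad \max D=1,\qquad\sum_aD(x-a)^2=1.\tag{7}$$
Apart from the factor $\gamma$, these are the functions computed by the hard circuits of [1]. We now hide everything in the state except its first qubit.

Pad the other qubits with zeros, to form a register of dimension $d$. Apply a Haar-random unitary $W$ to that register:
$$\psi_{a,W}(x):=(I\otimes W)\,V_{\gamma O_a}\phi(x).$$
This does not change $f$. The unitary $W$ belongs to the circuit, so it is the same in every run. A $k$-limited algorithm cannot make use of that fact.

**Lemma 8.** Fix $a$ and a $k$-limited algorithm making at most $m$ queries. Drawing $W$ afresh for each round changes the law of the transcript by at most
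$$O\big(m^{5/2}\sqrt{\ln(2d)/d}\big)$$
in total variation distance.

The proof is in the appendix. Next we bound what a single round can reveal.

**Lemma 9.** Fix settings $x^1,\dots,x^p$. Let $\tau_a$ be the state $\bigotimes_i\psi_{a,W}(x^i)$, averaged over $W$. Let $\tau_\circ$ be the corresponding state for $B=0$. These states have purifications with inner product $e^{-\ell_a}$, where
$$3^{-n}\sum_a\ell_a\le\gamma^2p^2/3^n.$$

*Proof.* Write $\phi_i=\phi(x^i)$, and let $P$ be the projection onto their span. The vectors to which $W$ is applied are
$$\sqrt{\tfrac12\big(I+(-1)^bB\big)}\,\phi_i\otimes|b\rangle .$$
Their Gram matrix has entries $\frac12\delta_{bb'}\langle\phi_i,(I+(-1)^bB)\phi_{i'}\rangle$. It is unchanged if $B$ is replaced by $PBP$.

Two families with the same Gram matrix differ by a unitary, and the Haar average absorbs that unitary. We may therefore compute $\tau_a$ with $B=\gamma PO_aP$.

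Purify both states by a register holding $W$. The inner product of the purifications is $\prod_i\langle V_0\phi_i,V_{\gamma PO_aP}\phi_i\rangle$. Lemma 7 gives
$$\ell_a\le\gamma^2\sum_i\|PO_a\phi_i\|^2=\gamma^2\sum_i\operatorname{tr}\big(P\,O_a\phi_i\phi_i^*O_a\big).\tag{8}$$

The average of $O_a\phi_i\phi_i^*O_a$ over $a$ is a tensor product. Each qubit of $\phi_i$ has a density matrix of the form $\xi=\frac12(I+uZ+vX)$, and the corresponding factor is
$$\tfrac19\xi+\tfrac29(Z\xi Z+X\xi X)=\tfrac19\xi+\tfrac29I\preceq\tfrac13I .$$
So each of the $p$ traces in (8) has average at most $3^{-n}\operatorname{tr}P\le p/3^n$. ∎

### 3.4 Conclusion of the proof of Theorem 3

*Proof of Theorem 3(b).* We may assume $m\le3^n/\alpha^2$, since otherwise the bound is trivial. Choose $d$ so that the error in Lemma 8 is at most $3^{-n}$ for all such $m$. This needs only $\log d=O(n+\log(1/\alpha))$.

With $W$ drawn afresh, each round is one request in the two worlds game. The rounds have sizes $p_t\le k$ with $\sum p_t\le m$, so $\sum p_t^2\le km$. By Lemma 9, the average of $\mathbb E_0L$ over $a$ is at most $4k\alpha^2m/3^n$.

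An output $x^*$ succeeds only if $D(x^*-a)\ge(1-\alpha)/2$. By (7), this holds for at most $4/(1-\alpha)^2$ values of $a$. Lemmas 6 and 8 now bound the success probability by
$$112\,\frac{(1-\alpha)^{-2}+k\alpha^2m}{3^n}+3^{-n}.$$

To make the family finite, partition the unitary group into finitely many sets of equal Haar measure and sufficiently small diameter. Keep one $W$ from each set. This leaves $f$ unchanged, and alters the law of an $m$-query transcript by at most $3^{-n}$. ∎

#### Notes about Theorem 3

*The base 3 is attained by sample queries.* This is the standard combination of trigonometric interpolation [15] with a fixed design for linear bandits [16]. Every $f$ in (1) has degree at most one in each coordinate, so
$$f(x)=\sum_aD(x-a)f(a).$$
Replace each $f(a)$ by the mean of $O(n\Lambda/\alpha^2)$ samples. By (7), Hoeffding's inequality and a union bound, the resulting function is accurate to within $\alpha/3$ on the grid $\Gamma$, with probability $0.9$. Hence $O(n\Lambda3^n/\alpha^2)$ runs suffice.

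*Derivative samples are covered.* We have
$$\partial_jf(x)/2\pi=\tfrac12\big(f(x+e_j/4)-f(x-e_j/4)\big).$$
One sample query with a random shift therefore gives a $\pm1$ variable with this mean. Iterating handles higher derivatives. So the derivative samples asked about in the outlook of [1] obey the bound for $k=1$.

*Theorem 2 needs unitarity.* If a circuit may discard qubits, it can output just the first qubit of $V_{\gamma O_a}\phi(x)$. That qubit is a classical bit. The bound for $k=1$ then holds regardless of memory.

## 4 Outlook

The two bases are now known, but the transition between them is not. Theorem 3(b) shows that reaching $2^{n+o(n)}$ runs at fixed accuracy needs $k\ge(3/2)^{n-o(n)}$, whereas our algorithm uses $k=2^{n+o(n)}$. The polynomial factor in Theorem 2 is also not known to be optimal.

All our bounds count runs only. We do not claim that the joint measurements are computationally efficient, and the scrambling unitary in Theorem 3(b) has exponentially many gates. Finally, it would be interesting to find the base when the trainer may also invert the circuit and choose settings in superposition.

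## Appendix: Redrawing the scrambler

We use concentration of Haar measure in the following form, a consequence of the logarithmic Sobolev inequality in [17]. There is an absolute constant $C_1$ such that, if $F\colon U(d)\to\mathbb R$ is $b$-Lipschitz in the Hilbert–Schmidt norm, then
$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{C_1\lambda^2b^2/d}\qquad\text{for all real }\lambda.$$
By the variational formula for relative entropy, every probability measure $\nu$ on $U(d)$ then satisfies
$$|\mathbb E_\nu F-\mathbb EF|\le2b\sqrt{C_1\,\mathrm{KL}(\nu\,\|\,\mathrm{Haar})/d}.\tag{9}$$

*Proof of Lemma 8.* Consider the experiment with a single $W$. Let $h$ be the transcript before a given round, and let $\nu_h$ be the conditional law of $W$.

A round with $p$ queries measures a space of dimension $(2d)^p$. By Holevo's bound and the chain rule for mutual information,
$$\mathbb E_h\,\mathrm{KL}(\nu_h\,\|\,\mathrm{Haar})=\mathbb I(W:h)\le m\ln(2d).$$

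Given $h$, the next settings and the next measurement are fixed. For any set of outcomes, let $F(W)$ be its probability. At most $m$ states are measured, so $F$ is $2m$-Lipschitz.

The conditional probability of this set is $\mathbb E_{\nu_h}F$ in the experiment with a single $W$. It is $\mathbb EF$ in the experiment with a fresh $W$. By (9) and Jensen's inequality, the two conditional laws have expected total variation distance $O\big(m\sqrt{m\ln(2d)/d}\big)$.

Couple the two experiments until they first disagree. Summing over at most $m$ rounds proves the lemma. ∎
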